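# Doubly Logarithmic Delay in Measurement-Efficient Detection of Structural Changes in On-Off Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Detecting a change in the rates of a Markovian on-off channel takes time of order $\log\gamma$, where $\gamma$ is the mean time to false alarm, however often the channel is measured. We show that changes in the structure of the dynamics obey a different law. We assume a finite irreducible Markov chain before the change, noiseless instantaneous measurements at freely chosen times, and an average pre-change measurement frequency of at most $f$. For three models of structural change, we prove that the minimax delay is $J^{-1}\log(1+\log\gamma/\log(2+f))$ up to an additive constant, uniformly in $\gamma$ and in $f$ bounded away from zero. If the chain acquires new transitions, $J$ is the sum of their long-run rates, each weighted by the logarithm of the number of old transitions needed to imitate it. If an on-off channel starts to carry fixed-length packets at rate $\rho$, then $J=\rho\log2$ when the length is known. When it is only known to lie in an interval, $J=\rho\log\varphi$, where $\varphi$ is the golden ratio. The agent attaining these delays needs no rates, only an upper bound on those before the change. We also prove that agents with a bounded number of measurement periods are exponentially slower. For fixed $f$, we find the first-order trade-off between delay and any post-change measurement volume that grows faster than every power of $\log\gamma$.**

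***Index Terms*—Change point detection, adaptive sampling, continuous-time Markov chains, singular changes, dynamic spectrum access.**

## I. Introduction

A dynamic spectrum access scheduler works from a model of channel occupancy, and it must learn quickly when that model stops being true. Each look at the spectrum has a cost, so the monitor must also decide when to look. Lindståhl, Proutiere and Johnsson [1] formulated this problem for a Markovian on-off channel whose switching rates change. They showed that even continuous observation leaves a delay of order $\log\gamma$, and they called the coefficient the *characteristic delay*. They named unknown rates and multiple channels as open directions.

Many network events do more than shift rates. A wideband user seizes several channels at the same instant, users arrive in batches, or a new device sends packets of one fixed length. We call such changes *structural*. A continuous observer detects them in bounded expected time and without false alarms, so their characteristic delay is zero. A sampling observer is never certain, because every finite sequence of readings is also possible before the change. All growth of the delay in $\gamma$ is therefore caused by the measurement budget, and limits based on continuous observation say nothing about it.

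This paper determines that growth for three models of structural change, assuming an ideal sensor and a constraint on the average pre-change measurement frequency. Our contributions are as follows. (1) We prove a lower bound of the form $J^{-1}\log\log\gamma$, with explicit $J$ and explicit dependence on the budget. (2) We construct an agent that meets the bound up to an additive constant, for budgets bounded away from zero, without knowing the rates. It covers several channels that begin to switch together. (3) We show that not knowing the packet length multiplies the optimal delay by $\log2/\log\varphi\approx1.44$ to first order. (4) We show that the policy classes of [1] are exponentially slower than optimal for these changes. We also quantify the effect of limiting the post-change measurement volume, when the limit grows faster than every power of $\log\gamma$.

## II. Related work

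The minimax criterion is due to Lorden [2]. He proved the $\log\gamma$ law for independent observations, and showed that an unknown post-change parameter in an exponential family costs nothing to first order. Lai [3] extended the law to dependent observations with a finite information rate. We borrow Lorden's device of running one-sided tests in parallel. Our choice of an unfavorable change time is a discounted version of Lai's averaging argument.

Banerjee and Veeravalli [4] showed that, for independent observations, a fixed limit on pre-change sampling also costs nothing to first order. Adaptive schedules in continuous time were studied in [5] for independent measurements and in [1] for on-off channels. The latter is the closest work to ours, and we adopt its formulation. Recently, Cao [6] proved a first-order penalty for budgets that vanish like $1/\log\gamma$. In the models that we study, a fixed budget changes the order of the delay, and a single unknown parameter changes its leading constant.

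Two ideas behind our agent have appeared elsewhere. Chandar and Tchamkerten [7] detect transient changes in discrete time through confirmation phases with increasing sampling rates. In feedback communication, doubly exponential reliability under an average power constraint goes back to Schalkwijk and Kailath [8], and Gallager and Nakiboğlu [9] explain how spending heavily on rare events improves it further. To our knowledge, the delay laws below and their converses are new.

## III. Preliminaries

*Problem formulation:* The spectrum is a right-continuous process $Y_t$ on a finite set $\mathcal S$. Up to an unknown time $\nu$, it is an irreducible Markov chain with rates $\lambda^\infty_{xy}$ and transition probabilities $p^\infty_{xy}(\tau)$. A known number $\Lambda\ge1$ bounds its total rate out of each state. We write $k(x,y)$ for the length of the shortest directed path from $x$ to $y$ along transitions with $\lambda^\infty>0$. The law with a change at $\nu$ is $\mathbb P_\nu$, and the law with no change is $\mathbb P_\infty$.

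An agent reads $X_n=Y_{t_n}$ at times $t_n=\tau_1+\dots+\tau_n$, with finitely many readings in any bounded interval. Let $\mathcal F_n$ be generated by the first $n$ readings and an independent random seed. Each waiting time $\tau_n>0$ is $\mathcal F_{n-1}$-measurable, and the alarm is raised at a stopping index $N$. With $n_\nu$ the number of readings up to time $\nu$, the worst-case delay and post-change volume are

$$\overline{\mathbb E}[t_N]=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(t_N-\nu)^+\mid\mathcal F_{n_\nu}],\qquad \overline{\mathbb E}[N]=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(N-n_\nu)^+\mid\mathcal F_{n_\nu}].$$

Given $\gamma\ge2$ and $f>0$, the agent is *admissible* if

$$\gamma\le\mathbb E_\infty[t_N]<\infty,\qquad \mathbb E_\infty[N]\le f\,\mathbb E_\infty[t_N].\tag{1}$$

The second condition bounds the long-run measurement frequency when the agent is restarted after each false alarm. In [1], the frequency is instead a limit taken with stopping disabled. That limit does not restrict what a general agent does before its alarm, so our lower bounds use (1). The agent that we construct satisfies both versions.

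*Structural changes:* We study three models.

- **Model A (new transitions).** After $\nu$, the process is an irreducible Markov chain on $\mathcal S$ with rates $\lambda^0_{xy}$ and stationary law $\pi^0$. At least one transition has $\lambda^0_{xy}>0=\lambda^\infty_{xy}$.
- **Model B (packets of known length).** Here $\mathcal S=\{0,1\}$. After $\nu$, idle periods are exponential with rate $\lambda_0^0>0$. Each new busy period is, independently, a *packet* of length exactly $L>0$ with probability $\theta\in(0,1]$, and otherwise exponential with rate $\lambda^0_1>0$. A busy period in progress at $\nu$ ends at rate $\lambda_1^0$.
- **Model C (packets of unknown length).** This is Model B, except that the agent only knows that $L\in[a,b]$, where $0<a<b$.

We set $a=1$ in Model A and $a=b=L$ in Model B. The long-run packet rate is

$$\rho=\frac{\theta}{1/\lambda_0^0+\theta L+(1-\theta)/\lambda_1^0}.$$

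A *signature* is a jump along a new transition in Model A, and the start of a packet in Models B and C. Each signature has a *multiplier* and a *weight*, listed below with $\varphi=(1+\sqrt5)/2$. Log-multipliers accumulate at long-run rate $J$, and weights at long-run rate $K$.

| Model | Multiplier | Weight | $J$ | $K$ |
|---|---|---|---|---|
| A | $k(x,y)$ | $k(x,y)-1$ | $\sum_{x\ne y}\pi^0_x\lambda^0_{xy}\log k(x,y)$ | $\sum_{x\ne y}\pi^0_x\lambda^0_{xy}(k(x,y)-1)$ |
| B | $2$ | $1$ | $\rho\log2$ | $\rho$ |
| C | $\varphi$ | $1$ | $\rho\log\varphi$ | $\rho$ |

We state our results in terms of

$$D=J\,\overline{\mathbb E}[t_N],\qquad R=\frac{\log\gamma}{\log(2+f)}.$$

In Model C both factors of the normalized delay $D$ depend on $L$, and $D$ denotes the supremum of their product over $L\in[a,b]$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the model and on $\Lambda$, but not on $\gamma$, $f$, the agent or the position of $L$ in $[a,b]$.

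## IV. Fundamental Limits

We first explain informally where the multipliers come from. Suppose that the agent holds a log-likelihood ratio $z$ in favor of a change. Before the change this has probability about $e^{-z}$, so the agent can afford a waiting time $\tau\approx e^{-z}$, but not a much shorter one.

In Model A, the old chain can imitate a new transition only by making $k$ jumps between two readings. This has probability of order $\tau^k$, against $\tau$ after the change. One signature therefore takes $z$ to $kz$. In Model B, a busy period that matches $L$ to within $\tau$ takes $z$ to $2z$.

In Model C, a packet can only be compared with earlier packets, and these were measured at a coarser resolution. This gives the Fibonacci recursion $z_{j+1}=z_j+z_{j-1}$, much as the secant method has order $\varphi$ where Newton's method has order 2. In each model, $\log z$ grows at rate $J$ while $z$ climbs from $\log f$ to $\log(\gamma f)$.

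The first result shows that no agent does better, even if it knows all the rates and $\theta$.

**Proposition 1.** *In Models A, B and C, every admissible agent satisfies*

$$D\ge\log(1+R)-C.\tag{2}$$

*In Model C, moreover, for fixed $f$ and any sequence of admissible agents with $\gamma\to\infty$, we have $\limsup J\,\overline{\mathbb E}[t_N]/\log\log\gamma\ge1$ for Lebesgue-almost every $L\in[a,b]$.*

All proofs are in Appendix A. The second statement shows that the cost of an unknown length is paid at almost every length.

The argument above calls for ever shorter waiting times. The next result shows that a bounded number of them is not enough.

**Proposition 2.** *In Models A, B and C, suppose that an admissible agent takes all its waiting times from a deterministic set of $m$ values, which may depend on $\gamma$ and $f$. Then*

$$D\ge cR^{1/m}-C,$$

*with constants independent of $m$.*

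Periodic sampling has $m=1$. The CUSUM-threshold policies of [1] have $m=2$, and its static policies have $m=|\mathcal S|$. For any tuning and any stopping rule, their delay is thus at least a power of $R$.

Finally, fast detection requires many measurements after the change.

**Proposition 3.** *In Models A, B and C, fix $f$ and let $V=V(\gamma)\to\infty$ as $\gamma\to\infty$. Admissible agents with $\overline{\mathbb E}[N]\le V$ (for every $L$, in Model C) satisfy*

$$D\ge(1-o(1))\left(\log\log\gamma+\frac JK\,\frac{\log\gamma}{\log V}\right).\tag{3}$$

## V. An Optimal Approach to Structural Change Detection

### A. Escalating measurement policies

The *escalating agent* launches an *attempt* at each of the times $s,2s,3s,\dots$. Attempts run in parallel, and the agent takes every measurement that one of them requests. It stops as soon as an attempt raises an alarm.

An attempt starts with a reading and then passes through stages $j=1,2,\dots$. Stage $j$ has a level $z_j$, a resolution $r_j=\min\{z_j,v\}$ and a spacing $\delta_j=e^{-r_j}$. The cap $v$ is infinite until Section V-B. Starting from the attempt's latest reading, the stage measures every $\delta_j$ time units, for at most $jH$ time units. It ends at the first *confirmation*.

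To define confirmations in Models B and C, call consecutive readings $0,1,\dots,1,0$ of a stage a *run*. A run with $q\ge1$ ones has measured length $\hat L=q\delta_j$. The confirmations and their *gains* $g_j$ are as follows.

- **Model A.** A confirmation is a pair of consecutive readings $x,y$ with $k(x,y)\ge2$. The gain is $g_j=(k(x,y)-1)r_j$.
- **Model B.** A confirmation is a run with $|\hat L-L|<\delta_j$. The gain is $g_j=r_j$.
- **Model C.** In stage 1 any run is a confirmation, and $g_1=0$. In stage $j\ge2$, a confirmation is a run whose measured length differs by less than $2\delta_{j-1}$ from that of the previous confirmation. The gain is $g_j=r_{j-1}$.

If no confirmation occurs in time, the attempt is dropped. Otherwise it sets

$$z_{j+1}=z_j+g_j-\kappa\log j.\tag{4}$$

It then raises an alarm if $z_{j+1}\ge h$, and enters stage $j+1$ if not.

We take $H=2|\mathcal S|+1$ in Model A and $H=2b+3$ in Models B and C. The other parameters are

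$$\beta=5He^\Lambda,\qquad\kappa=2+\log_2\beta,\qquad z_1=\max\{6\kappa,\ \log(1/a),\ \log f\},$$

$$h=z_1+\log\gamma,\qquad s=9\beta He^{z_1}/f.$$

Besides $\gamma$, $f$ and $\Lambda$, the agent uses only the pre-change transition graph in Model A, the length $L$ in Model B, and the interval $[a,b]$ in Model C.

**Proposition 4.** *In Models A, B and C, the escalating agent with $v=\infty$ is admissible and satisfies*

$$D\le\log(1+R)+C(1+1/f).$$

### B. Limiting the post-change volume

A finite cap limits the number of measurements taken after the change.

**Proposition 5.** *In Models A, B and C, fix $f$ and suppose that $\log V/\log\log\gamma\to\infty$ as $\gamma\to\infty$. Let $v=\log\min\{V,\gamma\}-5\log h$. For large $\gamma$, the escalating agent is admissible and has $\overline{\mathbb E}[N]\le V$ (for every $L$, in Model C). Moreover,*

$$D\le(1+o(1))\left(\log\log\gamma+\frac JK\,\frac{\log\gamma}{\log V}\right).$$

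Propositions 1, 3, 4 and 5 combine into our main result.

**Theorem 1.** *Consider Model A, B or C, and fix $f_0>0$. Uniformly over $\gamma\ge2$ and $f\ge f_0$, the infimum over admissible agents satisfies*

$$\inf D=\log\left(1+\frac{\log\gamma}{\log(2+f)}\right)+O(1).$$

*If $f$ is fixed and agents must also satisfy $\overline{\mathbb E}[N]\le V$, where $\log V/\log\log\gamma\to\infty$, then as $\gamma\to\infty$,*

$$\inf D\sim\log\log\gamma+\frac JK\,\frac{\log\gamma}{\log V}.$$

In particular, the delay stays bounded as $\gamma\to\infty$ only if the pre-change frequency grows like a power of $\gamma$. For fixed $f$, a volume limit in the stated range is free to first order exactly when $\log V$ is of larger order than $\log\gamma/\log\log\gamma$.

## VI. Examples

Throughout this section $f$ is fixed.

*Wideband users.* Consider $M$ independent on-off channels. Then $\mathcal S=\{0,1\}^M$ and $k$ is the Hamming distance. Suppose that the change adds transitions that flip $m\ge2$ channels at once, at total long-run rate $\mu$. The optimal delay is

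$$\frac{\log\log\gamma}{\mu\log m}+O(1).$$

One agent attains it without knowing $m$, $\mu$ or the channels involved. Charging each channel reading separately affects only the constant, since the agent can be run with budget $f/M$.

*Batch arrivals.* Let $Y_t$ count active users, and let it be a finite birth-death chain before the change. Then $k(x,y)=|x-y|$. If the change adds batch arrivals and departures of size $m$ at long-run rate $\mu_m$, then $J=\sum_m\mu_m\log m$.

*A new packet source.* On a single channel, the optimal delay is about $1.44\,\rho^{-1}\log\log\gamma$ for a known packet length and $2.08\,\rho^{-1}\log\log\gamma$ for an unknown one. By Proposition 2, static and CUSUM-threshold policies need a delay of order at least $\sqrt{\log\gamma}$, and periodic sampling needs order at least $\log\gamma$.

## VII. Conclusion

For three kinds of structural change, we have found the minimax detection delay under a measurement budget, up to an additive constant. The delay is doubly logarithmic in the false alarm time. Its coefficient is set by graph distances or by the growth rate of a linear recursion, in place of a Kullback–Leibler rate.

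The results concern an ideal sensor. Clock resolution and packet jitter would limit the useful resolution in practice. We have not optimized the additive constants or evaluated the agent on data, and our bounds do not match as $f\to0$. The coefficient for several unknown packet lengths remains open.

## Appendix A: Proofs

### A. The post-change process

When working after a change, we move the time origin to $\nu$ and write $T$ for the time left until the alarm. Let $\bar\Lambda\ge\Lambda$ also bound the post-change exit rates. We construct the post-change process by thinning a Poisson process of rate $\bar\Lambda$, independent of $L$ and of the past. Every jump is then either a Poisson point or the end of a packet, which is a Poisson point shifted by $L$.

Stopping times refer to the filtration $\mathcal G_t$ generated by the agent's seed, $L$, the path up to time $t$, and the types of the busy periods begun by then. Signatures occur at times $0<u_1<u_2<\cdots$, with multipliers $k_i$ and weights $w_i$. A signature is *complete* when its jump occurs (Model A) or when its packet ends (Models B and C). Define

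$$\Pi(t)=\prod_{u_i\le t}k_i,\qquad\Sigma(t)=\sum_{u_i\le t}w_i,\qquad\Gamma(t)=t+\#\{\text{jumps in }(0,t]\}.$$

**Lemma 1.** *Let $\sigma$ be a stopping time, finite in (i) and (ii). The following hold conditionally on $\mathcal G_0$.*

*(i) Given $\mathcal G_\sigma$, the following event has probability at least $c$. The first signature after $\sigma$ is complete by $\sigma+H-1$. From $\sigma$ until one time unit after its completion, jumps are at least $\min\{1,a\}$ apart. In Models B and C, its packet is the first busy period to start after $\sigma$.*

*(ii) For any random time $\sigma'\ge\sigma$, we have $\mathbb E[\Gamma(\sigma')-\Gamma(\sigma)]\le C(1+\mathbb E[\sigma'-\sigma])$.*

*(iii) $J\,\mathbb E\sigma-C\le\mathbb E\log\Pi(\sigma)\le J\,\mathbb E\sigma+C$. The same holds with $\Sigma$ and $K$ in place of $\log\Pi$ and $J$.*

*(iv) $\mathbb E\int_0^\infty\Pi(t)^{-1}\,d\Gamma(t)\le C$.*

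*Proof.* (i) In Model A, take a shortest post-change route from $Y_\sigma$ that ends with a new transition. It has $l\le|\mathcal S|$ jumps. Require the $i$-th jump to fall in $(\sigma+2i-2,\sigma+2i-1)$, with no other jumps before $\sigma+2l$. In Models B and C, require any current busy period to end by $\sigma+b$. Require it to be followed by an idle time in $(1,2)$, a packet, and an idle time above 1. These events have probability at least $c$.

(ii) The number of jumps in $(\sigma,\sigma+t]$ is at most $1+2P(t)$, where $P$ is a Poisson counting process of rate $\bar\Lambda$. The claim follows from $\mathbb E\sup_t(P(t)-2\bar\Lambda t)<\infty$.

(iii) From any starting condition, the expected increase of $\log\Pi$ over a deterministic time $t$ is within $C$ of $Jt$. In Model A this follows from exponential convergence to $\pi^0$. In Models B and C, packet starts form a delayed renewal process whose delay has bounded mean. Its spacing $X$ has mean $1/\rho$ and bounded second moment. By Wald's identity and Lorden's inequality [10], the expected number of renewals in $[0,t]$, counting one at $0$, lies between $\rho t$ and $\rho t+\rho^2\mathbb EX^2$.

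For $\sigma\le t$, apply this estimate on $[0,t]$ and on $[\sigma,t]$, and subtract. Monotone convergence gives the general case. The proof for $\Sigma$ is the same.

(iv) By (i), $\mathbb E[\Pi(jH)^{-1}]\le(1-c+c/\varphi)^j$. The increase of $\Gamma$ on $(jH,(j+1)H]$ has conditional mean at most $C$ given $\mathcal G_{jH}$. Sum over $j$. □

### B. Lower bounds

Fix an admissible agent with $D<\infty$. In the original time scale, put

$$G_\nu=\frac1f\sum_{n\le N}e^{-(t_n-\nu)}\mathbf 1\{t_n>\nu\}+\gamma e^{-(t_N-\nu)}\mathbf 1\{t_N>\nu\}.$$

By (1),

$$\int_0^\infty\mathbb E_\infty G_\nu\,d\nu\le\frac{\mathbb E_\infty N}{f}+\gamma\le2\int_0^\infty\mathbb P_\infty(t_N>\nu)\,d\nu.$$

Hence some $\nu$ has $\mathbb P_\infty(t_N>\nu)>0$ and $\mathbb E_\infty[G_\nu\mid t_N>\nu]\le2$. Fix this $\nu$ and condition all laws on $t_N>\nu$. Move the origin to $\nu$, and renumber the later readings so that $0=t_0<t_1<\cdots$ and $T=t_N$. Then

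$$\mathbb E_\infty\sum_{n=1}^Ne^{-t_n}\le2f,\qquad\mathbb E_\infty e^{-T}\le2/\gamma.\tag{5}$$

Let $I_n=(t_{n-1},t_n]$ and $\tau_n=t_n-t_{n-1}$, and continue with unit waiting times after the alarm. Let $\mathcal H_n$ be generated by the seed, the whole path up to the change, and $X_1,\dots,X_n$.

We write $\mathbb E$ for expectation with the change at the origin. In Model C, it includes an average over $L$, drawn independently and uniformly from a set $E\subseteq[a,b]$ of positive measure. We take $E=[a,b]$ unless stated otherwise; in general, constants may depend on $|E|$. In all models, $\mathbb E[JT]\le D$.

For $u_i\in I_n$, let $\alpha_i=\log^+(1/\tau_n)$. Define the *charge* of the $i$-th signature by

$$\chi_i=\begin{cases}(k_i-1)\alpha_i&\text{in Models A and B},\\ \min\{\alpha_i,\max_{l<i}\alpha_l\}&\text{in Model C},\end{cases}$$

where an empty maximum is zero. Set $\ell_n=C_0\Gamma(t_n)+\sum_{u_i\le t_n}\chi_i$. The next lemma shows that $\ell_n$ can replace the log-likelihood ratio in a change of measure.

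**Lemma 2.** *For a sufficiently large constant $C_0$, every $\mathcal H_n$-measurable $g\ge0$ satisfies $\mathbb E[ge^{-\ell_n}]\le\mathbb E_\infty[g]$.*

*Proof.* Given $\mathcal H_0$, the measurement times are functions of the earlier readings. It therefore suffices to prove, for deterministic times and states with $x_0=Y_0$, that

$$\mathbb E[e^{-\ell_n};\,Y_{t_j}=x_j\text{ for all }j\le n]\le\prod_{j=1}^np^\infty_{x_{j-1}x_j}(\tau_j).\tag{6}$$

Write $\bar\tau=\min\{\tau,1\}$. We have

$$p^\infty_{xx}(\tau)\ge e^{-\bar\Lambda\tau},\qquad p^\infty_{xy}(\tau)\ge c\,\bar\tau^{\,k(x,y)}\quad(x\ne y).\tag{7}$$

For $\tau\le1$, the second bound comes from following a shortest path. For $\tau>1$, it holds because all entries of $p^\infty(1)$ are positive.

*Model A.* By the Markov property it is enough to treat one interval, of length $\tau$, from $x$ to $y$. If $x=y$, the left side of (6) is at most $e^{-C_0\tau}$, which suffices when $C_0\ge\bar\Lambda$.

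Let $x\ne y$. The probability of exactly $m\ge1$ jumps is at most $(\bar\Lambda\bar\tau)^m$. If these jumps lead from $x$ to $y$, the triangle inequality gives $\sum_i(k_i-1)\ge k(x,y)-m$. The left side of (6) is thus at most

$$\sum_{m\ge1}(\bar\Lambda\bar\tau)^me^{-C_0m}\,\bar\tau^{\,k(x,y)-m}=\bar\tau^{\,k(x,y)}\sum_{m\ge1}(\bar\Lambda e^{-C_0})^m.$$

By (7), this proves (6) for large $C_0$.

*Models B and C.* Let $\mathcal I=\{j:x_j\ne x_{j-1}\}$ and $\mathcal I'=\{j\in\mathcal I:\tau_j\le1\}$. On the event in (6), we have $\Gamma(t_n)\ge t_n+|\mathcal I|$. Select the first jump in each $I_j$ with $j\in\mathcal I'$.

Two selected jumps come from the same Poisson point only if they are the start and end of one packet. Their indices $j<j'$ are then consecutive in $\mathcal I'$, and we call $(j,j')$ a *pair*. Label each index of $\mathcal I'$ as an unpaired Poisson point, an unpaired packet end, the start of a pair, or the end of a pair. There are at most $4^{|\mathcal I|}$ labelings.

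A given labeling requires distinct Poisson points in prescribed sets. The set is $I_j$ or $I_j-L$ for an unpaired index, and $I_j\cap(I_{j'}-L)$ for a pair. By the factorial moment formula for a Poisson process, the probability of the labeling given $L$ is at most

$$\bar\Lambda^{|\mathcal I|}\prod_{j\text{ unpaired}}\tau_j\prod_{\text{pairs }(j,j')}|I_j\cap(I_{j'}-L)|.\tag{8}$$

In Model B, the packet of a pair $(j,j')$ has $e^{-\chi_i}=\tau_j$, and its factor in (8) is at most $\tau_{j'}$. Each pair thus contributes at most $\tau_j\tau_{j'}$.

In Model C, the total charge equals $\sum_i\alpha_i-\max_i\alpha_i$. This quantity cannot increase when packets are removed, so we may keep only the packets that form pairs. The bound of Model B then applies, uniformly in $L$, to every pair except one with smallest $\tau_j$. For that pair we average over $L$:

$$\frac1{|E|}\int_E|I_j\cap(I_{j'}-L)|\,dL\le\frac{\tau_j\tau_{j'}}{|E|}.$$

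In both models, summing over labelings bounds the left side of (6) by $e^{-C_0t_n}(Ce^{-C_0})^{|\mathcal I|}\prod_{j\in\mathcal I'}\tau_j$, where $C$ does not depend on $C_0$. By (7), the right side is at least $e^{-\bar\Lambda t_n}c^{|\mathcal I|}\prod_{j\in\mathcal I'}\tau_j$. A large $C_0$ gives (6). □

**Lemma 3.** *Let $C_1=C_0+1$. There are random variables $Z_0\ge1$ and $\xi\ge0$, with $\mathbb EZ_0\le C\log(2+f)$ and $\mathbb E\xi\le2$, such that the increasing processes*

$$Z(t)=Z_0+C_1\Gamma(t)+\sum_{u_i\le t}\chi_i,\qquad W(t)=Z_0+C_1\int_{(0,t]}\frac{d\Gamma}{\Pi}$$

*have the following properties.*

*(a) $Z(T)\ge\log\gamma-\xi$.*

*(b) $\alpha_i\le Z(t_{n-1})\le Z(u_i-)$ whenever $u_i\in I_n$ and $n\le N$.*

*(c) $Z(t)\le\Pi(t)W(t)$ for $t\le T$.*

*Proof.* (a) Apply Lemma 2 to $g=e^{-t_n}\mathbf 1\{N=n\}$ and sum over $n$. By (5), $\mathbb Ee^{-T-\ell_N}\le2/\gamma$. Take $\xi=\log^+(\gamma e^{-T-\ell_N})$ and note that $Z(T)\ge T+\ell_N$.

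(b) Let

$$U=\sum_{n=1}^N\tau_n^{-1}e^{-t_n-\ell_{n-1}}\,\#\{i:u_i\in I_n\}.$$

Given $\mathcal G_{t_{n-1}}$, the expected number of signatures in $I_n$ is at most $\bar\Lambda\tau_n$. Also, $e^{-t_n}\mathbf 1\{n\le N\}$ is $\mathcal H_{n-1}$-measurable. Lemma 2 and (5) therefore give $\mathbb EU\le2\bar\Lambda f$.

Set $Z_0=1+\log(e+U)$. The bound on its mean follows from Jensen's inequality. If $u_i\in I_n$ and $\tau_n\le1$, then

$$\alpha_i\le\log U+t_n+\ell_{n-1}\le Z_0+t_{n-1}+\ell_{n-1}\le Z(t_{n-1}).$$

If $\tau_n>1$, then $\alpha_i=0$.

(c) Equality holds at time $0$, and between signatures $dZ=\Pi\,dW$. Suppose that the inequality holds before $u_i$. We claim that

$$\chi_i\le(k_i-1)\,\Pi(u_i-)W(u_i-).\tag{9}$$

In Models A and B this follows directly from (b). In Model C we have $\chi_1=0$, and for $i\ge2$,

$$\chi_i\le\max_{l<i}\alpha_l\le Z(u_{i-1}-)\le\varphi^{-1}\,\Pi(u_i-)W(u_i-).$$

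This is (9), because $\varphi^{-1}=\varphi-1$. Consequently,

$$Z(u_i)=Z(u_i-)+\chi_i+C_1\le\Pi(u_i)W(u_i-)+C_1=\Pi(u_i)W(u_i).\qquad\square$$

*Proof of Proposition 1.* Since $Z(T)\ge1$, Lemma 3 gives

$$\log\gamma\le(1+\xi)Z(T)\le(1+\xi)\,\Pi(T)\,W(\infty).\tag{10}$$

By Lemma 1(iv), $\mathbb EW(\infty)\le C\log(2+f)$. Take logarithms and expectations in (10). Jensen's inequality and Lemma 1(iii) yield

$$\log R\le\mathbb E\log\Pi(T)+C\le\mathbb E[JT]+C.\tag{11}$$

Since $\mathbb E[JT]\le D$ and $D\ge0$, this implies (2).

For the second statement, note that $\nu$ was chosen without reference to $L$ or $E$. Suppose that $\limsup\mathbb E[JT\mid L]/\log\log\gamma<1$ on a set of lengths of positive measure. Then there are $\varepsilon>0$ and a set $E$ of positive measure on which this ratio is at most $1-\varepsilon$ from some fixed term of the sequence onward. This contradicts (11) for that $E$. □

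*Proof of Proposition 2.* By (1), the largest available waiting time is at least $1/f$. The first interval $I_1$ may have been shortened by the shift of origin, but its signatures have $\alpha_i\le Z_0$ by Lemma 3(b). Hence, among signatures up to time $T$, at most $m-1$ distinct values of $\alpha_i$ exceed $A_0=Z_0+\log^+f$.

Let $A(t)$ be the maximum of $A_0$ and the $\alpha_i$ with $u_i\le t$. Since $\chi_i\le|\mathcal S|\alpha_i$, we have $Z(t)\le A(t)(1+C\Gamma(T))$ for $t\le T$. The function $A$ increases at most $m-1$ times, and by Lemma 3(b) each increase is by a factor of at most $1+C\Gamma(T)$. The first inequality of (10) now gives

$$\log\gamma\le(1+\xi)A_0\,(1+C\Gamma(T))^m.$$

By Markov's inequality, $(1+\xi)A_0\le C\log(2+f)$ with probability at least $1/2$. Therefore $1+C\,\mathbb E\Gamma(T)\ge cR^{1/m}$, and Lemma 1(ii) completes the proof. □

*Proof of Proposition 3.* The variable $U'=\sum_{n\le N}\tau_n^{-1}\#\{i:u_i\in I_n\}$ has mean at most $\bar\Lambda V$. Put $\eta=\log\log\gamma$, and let $\sigma$ be the first time that $\Pi\ge\eta^{-2}\log\gamma$. By Markov's inequality, with probability $1-o(1)$,

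$$W(\infty)\le\eta,\qquad\xi\le\eta,\qquad U'\le V\log V.$$

On this event, Lemma 3 gives $Z(T\wedge\sigma)\le C\eta^{-1}\log\gamma$ and $Z(T)\ge\log\gamma-\eta$. In particular, $T>\sigma$ for large $\gamma$. Lemma 1(iii) then gives

$$\mathbb E[J(T\wedge\sigma)]\ge(1-o(1))\log\log\gamma.$$

On the same event, $\chi_i\le w_i\alpha_i\le(1+o(1))w_i\log V$ for all $u_i\le T$. Hence

$$(1-o(1))\log\gamma\le C_1\big(\Gamma(T)-\Gamma(T\wedge\sigma)\big)+\big(\Sigma(T)-\Sigma(T\wedge\sigma)\big)\log V.$$

The right side is always nonnegative. Take expectations, and use Lemma 1(ii), Lemma 1(iii) and $V\to\infty$, to obtain

$$\mathbb E[K(T-T\wedge\sigma)]\ge(1-o(1))\frac{\log\gamma}{\log V}-C.$$

The ratio $J/K$ does not depend on $L$. Multiplying the last bound by $J/K$ and adding the bound on $\mathbb E[J(T\wedge\sigma)]$ proves (3). □

### C. Upper bounds

For a confirmation in stage $i$, let $\hat k_i$ be the observed distance in Model A, $2$ in Model B, and $\varphi$ in Model C.

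**Lemma 4.** *Let $v=\infty$. Along any sequence of confirmations, the levels are nondecreasing and*

$$z_{j+1}\ge\frac{z_1}4\prod_{i\le j}\hat k_i.\tag{12}$$

*Proof.* We use $\log i\le i-1$ and $z_1\ge6\kappa$. In Models A and B, (4) reads $z_{j+1}=\hat k_jz_j-\kappa\log j$. Therefore

$$\frac{z_{j+1}}{\prod_{i\le j}\hat k_i}\ge z_1-\kappa\sum_{i\ge1}(i-1)2^{-i}=z_1-\kappa.$$

This gives (12). It also gives $g_j\ge z_j\ge5\kappa2^{j-1}\ge\kappa\log j$, so the levels do not decrease.

In Model C, $z_2=z_1$. The numbers $y_j=z_j-\kappa(j+1)$ satisfy $y_1,y_2\ge z_1/2$, and $y_{j+1}\ge y_j+y_{j-1}$ for $j\ge2$. Hence $y_j\ge\varphi^{j-2}z_1/2$, and $y_j$ increases for $j\ge2$. Both claims follow. □

*Proof of Proposition 4.* For the analysis, let each attempt run to its own end, regardless of other alarms.

*Step 1: admissibility.* Given the past at the start of stage $j$, we claim that

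$$\mathbb E_\infty[e^{g_j};\ \text{stage }j\text{ is confirmed}]\le\beta j.\tag{13}$$

The stage has at most $jH/\delta_j$ intervals. In Model A, a displacement of distance $k$ in a given interval has probability at most $(\Lambda\delta_j)^k/k!$. The left side of (13) is thus at most

$$\frac{jH}{\delta_j}\sum_{k\ge2}\frac{(\Lambda\delta_j)^k}{k!}\,\delta_j^{1-k}\le jHe^\Lambda.$$

In Models B and C, a run with a given position and length needs jumps in two given intervals, which has probability at most $(\Lambda\delta_j)^2$. Model B accepts at most two run lengths. For $j\ge2$, Model C accepts at most $5\delta_{j-1}/\delta_j$ lengths, because $\delta_j\le\delta_{j-1}$. In both cases the left side of (13) is at most $5jH\Lambda^2\le\beta j$. For $j=1$ in Model C, it is at most 1. This proves (13).

Let $M_j=\mathbb E_\infty[e^{z_j};\ \text{the first }j-1\text{ stages are confirmed}]$, conditionally on the past at launch. By (4) and (13), $M_{j+1}\le\beta j^{1-\kappa}M_j$. The factor is at most $1/2$ for $j\ge2$, so $M_j\le4\beta2^{-j}e^{z_1}$. The expected number of readings of an attempt, and its alarm probability, are therefore at most

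$$1+\sum_{j\ge1}jHM_j\le9\beta He^{z_1}=sf\qquad\text{and}\qquad e^{-h}\sum_{j\ge2}M_j\le\frac{2\beta}\gamma\le\frac s\gamma.$$

The first bound also shows that the frequency with stopping disabled is at most $f$.

By Lemma 4, an attempt has bounded duration. From each initial state some sequence of readings makes it raise an alarm, and every finite sequence of readings has positive probability under $\mathbb P_\infty$. Considering attempts that do not overlap in time gives $\mathbb E_\infty t_N<\infty$.

The attempt launched at time $is$ matters only if $t_N\ge is$, an event determined before its launch. Since $\sum_{i\ge1}\mathbb P_\infty(t_N\ge is)\le\mathbb E_\infty t_N/s$, summing over attempts gives $\mathbb E_\infty N\le f\,\mathbb E_\infty t_N$ and $1\le\mathbb E_\infty t_N/\gamma$. This is (1).

*Step 2: clean stages.* Now let the change occur at the origin, fix $L$, and condition on any history in which no alarm has occurred. Consider stage $j$ of an attempt launched at or after the change. Let $\sigma$ be its starting time, $u$ the time of the first signature after $\sigma$, and $u'$ the completion time of that signature. Call the stage *clean* if the following hold.

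1. $u'\le\sigma+j(H-1)$.
2. No interval $(\sigma+(l-1)\delta_j,\sigma+l\delta_j]$, $l\ge1$, up to and including the one containing $u'$, contains two jumps.
3. In Models B and C with $j\ge2$, no busy period starting in $(\sigma,u)$ has length within $4\delta_{j-1}$ of $L$. For $j=1$, no busy period starts in $(\sigma,u)$.

Suppose that stages $1,\dots,j$ are clean. We claim that stage $j$ is confirmed at its first reading at or after $u'$, that $\hat k_j$ is the multiplier of the signature at $u$, and that the stage contains no other signature. Condition 1 ensures that this reading comes within the time limit. In Model A, the rest follows from condition 2.

In Models B and C, condition 2 makes each run correspond to a single busy period, whose length is measured with error less than $\delta_j$. The packet is therefore accepted. In Model C, this uses that the previous confirmation measured $L$ with error less than $\delta_{j-1}$. For $j\ge2$, any accepted busy period has true length within $4\delta_{j-1}$ of $L$. Condition 3 thus rules out an earlier confirmation, and the claim follows.

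We next bound the probability, given $\mathcal G_\sigma$, that the stage is not clean. By Lemma 1(i) and $\delta_j\le\min\{1,a\}$, it is at most $1-c$. We also have the following bounds.

- Condition 1 fails with probability at most $(1-c)^j$, by Lemma 1(i) applied to $j$ consecutive blocks of length $H-1$.
- If condition 1 holds and condition 2 fails, some jump in $(\sigma,\sigma+jH]$ starts a sojourn shorter than $\delta_j$. That sojourn is not a packet, so this has probability at most $Cj\delta_j$.
- For $j\ge2$, condition 1 holds and condition 3 fails with probability at most $Cj\delta_{j-1}$, because exponential busy periods have a bounded density.

By (12), $\delta_{j-1}\le\exp(-c\varphi^j)$ for $j\ge2$. Hence stage $j$ is not clean with conditional probability at most a deterministic $\epsilon_j$, where

$$\epsilon_j\le1-c,\qquad\sum_jj^2\epsilon_j\le C.\tag{14}$$

In particular, all stages of an attempt are clean with probability at least $\prod_j(1-\epsilon_j)\ge c$.

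*Step 3: the delay.* Follow the first attempt launched at or after the change. If its first unclean stage is stage $j$, this is determined within $Hj^2$ time units of its launch. In that case, follow the first attempt launched after those $Hj^2$ units, and repeat. Let $\zeta$ be the launch time of the first followed attempt whose stages are all clean. By (14), the expected number of followed attempts is at most $C$, and each adds at most $s+H\sum_jj^2\epsilon_j$ to $\zeta$ in expectation. Hence $\mathbb E\zeta\le C(1+s)$, and Lemma 1(ii) gives

$$\mathbb E\log\Pi(\zeta)\le C\,\mathbb E\Gamma(\zeta)\le C(1+s).\tag{15}$$

The attempt launched at $\zeta$ confirms every later signature in turn until it raises an alarm. Its level before the last confirmation is below $h$, and the multipliers are bounded. The agent stops no later than this attempt, so (12) gives

$$\Pi(T)\le C\,\Pi(\zeta)\,h/z_1.$$

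By Lemma 1(iii) and (15), $J\,\mathbb ET\le\log(h/z_1)+C(1+s)$. Finally, $h/z_1\le2(1+R)$ and $s\le C(1+1/f)$. All constants are uniform in the change time, the history and $L\in[a,b]$. □

*Proof of Proposition 5.* We may assume that $V\le\gamma$, since replacing a larger $V$ by $\gamma$ changes the claimed bound only by a factor $1+o(1)$. Then $h\sim\log\gamma$, $v\sim\log V$, $v\le h$ and $v/\log h\to\infty$.

Let $j_0$ be the first index with $z_{j_0}\ge v$. The cap has no effect on $z_1,\dots,z_{j_0}$, so $j_0\le C\log h$ by Lemma 4. Stage $j_0$ does not lower the level. Indeed, its gain is at least $v$ in Models A and B, and is unaffected by the cap in Model C. For $j_0<j\le h$, the gain is at least $v$ and the penalty $\kappa\log j$ is $o(v)$. Thus, for large $\gamma$, the levels are nondecreasing and an attempt has at most $h$ stages.

Step 1 of the previous proof now applies unchanged, because $1/\delta_j\le e^{z_j}$. In Step 2, the bound on the spacing becomes $\delta_{j-1}\le\exp(-c\varphi^j)+e^{-v}$. Since $h^4e^{-v}\to0$, (14) holds for the stages that can occur. Therefore (15) holds as well.

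Let $\sigma$ be the first time that $\Pi\ge v$. By Lemma 1(iii),

$$J\,\mathbb E\sigma\le\log h+C.$$

Consider the clean attempt launched at $\zeta$. Until it finishes stage $j_0$ or raises an alarm, (12) gives $\Pi\le Cv\,\Pi(\zeta)$. Every multiplier is at least $\varphi$, so at most $C(1+\Gamma(\zeta))$ signatures occur between $\sigma$ and that time. Each later signature, of weight $w$, raises the level by $(1-o(1))wv$. It follows that

$$\Sigma(T)-\Sigma(T\wedge\sigma)\le(1+o(1))\,h/v+C(1+\Gamma(\zeta)).$$

By Lemma 1(iii) and (15), $K\,\mathbb E[T-T\wedge\sigma]\le(1+o(1))h/v+C$. Together with the bound on $\mathbb E\sigma$, this gives the stated delay.

Finally, an attempt lasts at most $Hh^2$ time units and takes at most $1+Hh^2e^v$ readings. At most $1+(Hh^2+T)/s$ attempts are active between the change and the alarm, and $\mathbb ET\le Ch$. Hence $\overline{\mathbb E}[N]\le Ch^4e^v=CV/h$, which is at most $V$ for large $\gamma$. □
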